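# Computing proximal points below the convexity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** If $f+\frac\rho2|\cdot|^2$ is convex, a proximal point of $f$ with prox-parameter $R\ge\rho$ solves a convex problem, and can be computed from a black box that returns function values and subgradients. We consider the remaining range $0<R<\rho$, where the proximal point is the global minimizer of a nonconvex function.

Suppose that $\rho$ is known and that the minimization is over a known convex body $X\subset\mathbb R^N$, $N\geq 2$. We give a randomized algorithm that returns a point certified to be $\varepsilon$-optimal for the proximal problem. When the prox-center is uniformly distributed in $X$, its expected number of black box calls is at most $(\rho/R)^{N/2}$ times a polynomial in $N$, $\log(1/\varepsilon)$ and logarithms of the data, for every such $f$. For small $\varepsilon$, every algorithm needs at least $\frac1{36}(\rho/R)^{N/2}-\frac12$ calls on average for some $f$. Thus the exponential dependence on the dimension is determined exactly. The upper bound extends to prox-centers uniform in any compact set of positive volume, and the lower bound to sets homothetic to $X$.

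**Keywords** Nonconvex optimization, proximal point, lower-$\mathcal C^2$, oracle complexity, smoothed analysis

**AMS Subject Classification** Primary: 90C26, 90C60; Secondary: 49J52, 65K10, 60J22.

## 1 Introduction and motivation

The proximal points of a function $f$, for a prox-center $x^0$ and a prox-parameter $R>0$, are the minimizers of $f+\frac R2|\cdot-x^0|^2$. Hare and Sagastizábal [15] showed how to compute them from black box information when $f$ is nonconvex but lower-$\mathcal C^2$. Their method splits $R=\eta+\mu$. The part $\eta$ convexifies $f$, and the remainder $\mu>0$ stabilizes a cutting-planes model.

For this to work, $R$ must exceed the amount $\rho$ of convexification that $f$ needs. When the method detects that it does not, it stops and reports that $R$ is insufficient. Proximal points, however, exist for every $R$ above the threshold of prox-boundedness, which is zero if $f$ is bounded below. The range $R<\rho$ is also where a proximal step can jump between basins of $f$. We ask what it costs to compute a proximal point when $R$ is insufficient.

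For the worst prox-center the answer is classical: order $\varepsilon^{-N/2}$ calls are needed to reach accuracy $\varepsilon$, however close $R$ is to $\rho$. We show that no single function can be this hard at many prox-centers, and we determine the average cost. Let the minimization be over a known convex body $X$, let $\rho$ be known, and let $x^0$ be uniform in a compact set $S$ of positive volume. Define

$$
Q:=\left(\frac{\operatorname{vol}\big(S+(\rho/R-1)X\big)}{\operatorname{vol}S}\right)^{1/2},\qquad\text{so that }Q=(\rho/R)^{N/2}\text{ when }S=X. \tag{1}
$$

Our main results are the following.

- For every $f$ that is convexified by $\rho$ near $X$, an $\varepsilon$-optimal point can be found and certified with $O(N^6\Lambda^5Q)$ expected calls. Here $\Lambda$ is a logarithm of $1/\varepsilon$ and the data (Theorem 8).
- If $S$ is homothetic to $X$ and $\varepsilon$ is small, every algorithm needs $Q/36-1/2$ expected calls for some such $f$ (Theorem 13).

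The constants are absolute, so no factor $C^N$ is hidden. In particular, for $S=X$ the polynomial regime extends past the convexity threshold, and it ends at $\rho/R=1+O(\log N/N)$. We have not tried to optimize the polynomial factor.

The paper proceeds as follows. Subsection 1.1 discusses earlier work and Section 2 fixes the setting. Section 3 introduces a partition function that measures the difficulty of a prox-center, and bounds its mean square by $Q^2$. Section 4 constructs a random walk whose search time is controlled by this partition function. Section 5 contains the stopping criterion and the algorithm. Section 6 proves the lower bound.

### 1.1 Relation with past research

Later work on black box minimization of weakly convex functions, such as [16], [10], [27], [18], seeks approximately stationary points. It does not solve nonconvex proximal subproblems globally. Approximations of proximal points by Gibbs averages are studied in [23], [26], [7]. The rates in [26] and [7] concern the error of the exact average as the temperature vanishes, under nondegeneracy or for $R>\rho$.

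In global optimization, minorants made of concave paraboloids go back at least to [4], and worst-case lower bounds to [22]. The cost of branch and bound is governed by the size of the sets of nearly optimal points [11], [21], [2], and can be logarithmic in $1/\varepsilon$ under quadratic growth. By Alexandrov's theorem, quadratic growth holds for almost every prox-center. A logarithmic rate in fixed dimension is therefore not surprising. These analyses, however, involve constants that depend on the instance, and subdivision factors exponential in $N$. Our contribution is a bound that is uniform in $f$ and has the exact base of the exponential. We are not aware of an earlier result of this kind.

Moving the prox-center adds a linear term to the objective, so our result is a smoothed analysis in the sense of [25]. Smoothed bounds for global optimization are known for binary problems [3] and for low-rank quasi-concave problems [17]. Random quadratic perturbations are considered in [8].

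The proofs adapt three known ideas.

- The weighted energy computation in Section 3 is the integrated maximum principle for the heat equation [1], [9], [14].
- The walk in Section 4 is a form of simulated tempering [20], [13]. Mixing bounds such as [12] assume that the target is a mixture of simple distributions. We need only a hitting time, and no such structure.
- We bound that time by mass times electrical resistance [6], and the resistance by a random path [19, Ch. 2].

The versions we need are proved in full.

## 2 Setting and past results

### 2.1 The problem and the black box

Throughout, $N\ge2$, $B_r(x)$ is the closed Euclidean ball, and
$$\phi_t(c):=(2\pi t)^{-N/2}e^{-|c|^2/(2t)}.$$
The set $X\subset\mathbb R^N$ is a known compact convex set with a separation routine, and $B_d(0)\subset X\subset B_D(0)$ with $d>0$. We assume that

$$
f+\tfrac\rho2|\cdot|^2\text{ is finite and convex on an open convex set containing }X,\qquad 0<R<\rho . \tag{2}
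$$

At a point $y\in X$, the black box returns $f(y)$ and one subgradient, chosen as a Borel function of $y$. We write

$$
\gamma:=\rho-R,\qquad F(y):=f(y)+\tfrac R2|y-x^0|^2,\qquad F^*:=\min_XF .
$$

An *$\varepsilon$-proximal point* is a point $y\in X$ with $F(y)\le F^*+\varepsilon$.

The algorithm is given $\rho$, $d$, $D$ and a number $\Omega\ge\max_XF-\min_XF$ that is valid for all prox-centers under consideration. In the upper bounds we suppose that $0<\varepsilon\le\gamma D^2$, since otherwise one convex problem suffices (take $c=0$ in (4) below). We set

$$
\Lambda:=\ln\frac{N(\Omega+\gamma D^2)D}{\varepsilon d}\ \ge\ \ln 2 .
$$

All constants in $O(\cdot)$ are absolute.

This setting includes the unconstrained proximal point mapping $p_Rf$ of [15]. Suppose that $f$ is lower-$\mathcal C^2$ on $\mathbb R^N$ and prox-bounded with threshold $r_{pb}$, and that $R>r_{pb}$. Then $F$ is coercive, uniformly for $x^0$ in a bounded set. Hence one ball $X$ contains all points within $1$ of the optimal value, for all these prox-centers. Near each point, $f$ becomes convex after adding a multiple of $|\cdot|^2$ [24, Thm. 10.33]. By compactness, (2) holds for large $\rho$.

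### 2.2 Convex subproblems

The missing convexity can be supplied by a second quadratic term, with a center $c$ of our choice. Define

$$
E(c):=\min_{y\in X}\Big\{F(y)+\tfrac\gamma2|y-c|^2\Big\}. \tag{3}
$$

Up to an additive constant, (3) is the proximal problem for $f$ with parameter $\rho$ and center $(Rx^0+\gamma c)/\rho$. It is therefore convex. We call $c$ *near* if $|c|\le5\sqrt N D$, and *far* otherwise.

**Lemma 1** *Let $\xi\ge\varepsilon/(20N)$. For each near $c$, a deterministic procedure finds a point $y(c)\in X$ such that $\tilde E(c):=F(y(c))+\frac\gamma2|y(c)-c|^2$ satisfies*

$$
\max\{F(y(c)),E(c)\}\le\tilde E(c)\le E(c)+\xi\le F(y)+\tfrac\gamma2|y-c|^2+\xi\quad\text{for all }y\in X. \tag{4}
$$

*It uses $O(N^2\Lambda)$ black box and separation calls and $O(N^4\Lambda)$ arithmetic operations. The function $\tilde E$ is Borel.*

*Proof.* Suppose that a convex function varies by at most $V$ on $X$. After $k\ge2N^2\ln(D/d)$ steps, the ellipsoid method has found a feasible point whose value is within $(VD/d)e^{-k/(2N^2)}$ of the minimum [5, Thm. 2.4]. Each step is a Borel operation that costs $O(N^2)$ arithmetic operations and at most one call of each kind. For near $c$, the objective in (3) has $V\le\Omega+11\sqrt N\gamma D^2$. This gives $\tilde E\le E+\xi$ at the stated cost. The other inequalities follow from the definitions. □

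## 3 Main idea and an averaging inequality

Let $p$ minimize $F$ on $X$. Then
$$F^*\le E(c)\le F^*+\tfrac\gamma2|c-p|^2 .$$
So the global well of $E$ has a guaranteed width, even if $F$ has a sharp minimum at $p$. We compare the total size of all wells of $E$ with this guaranteed size. For $t>0$, define the *partition function*

$$
Z_t(x^0):=(2\pi t)^{-N/2}\int_{\mathbb R^N}\exp\Big(-\frac{E(c)-F^*}{\gamma t}\Big)\,dc . \tag{5}
$$

The upper bound on $E$ shows that $Z_t\ge1$. Sections 4 and 5 show that the proximal point can be computed at a cost proportional to an average of such quantities. At one prox-center, $Z_t$ may tend to infinity as $t\downarrow0$. The next theorem bounds its mean square independently of both $t$ and $f$.

**Theorem 2 (Averaging over prox-centers)** *For every $t>0$ and every nonempty compact set $S\subset\mathbb R^N$,*
$$
\int_SZ_t(x^0)^2\,dx^0\le\operatorname{vol}\Big(S+\frac\gamma RX\Big).
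$$

*Proof.* **[Part I: two evolution equations]** For $v\in\mathbb R^N$ and $0\le s\le\gamma$, let

$$
u(v,s):=\min_{y\in X}\Big\{f(y)+\tfrac{\rho-s}2|y|^2-\langle v,y\rangle\Big\}. \tag{6}
$$

This is a minimum of affine functions of $(v,s)$ with bounded slopes. Hence $u$ is concave and Lipschitz, and it is $D$-Lipschitz in $v$. Below, $\nabla$ and $\Delta$ act on $v$. At a point of differentiability, a minimizer $y$ in (6) gives $\nabla u=-y$ and $\partial_su=-\frac12|y|^2$. Therefore

$$
\partial_su=-\tfrac12|\nabla u|^2\quad\text{and}\quad-\nabla u\in X\quad\text{almost everywhere.} \tag{7}
$$

Put $\theta:=\gamma t$. For $s>0$, define
$$
\psi(\cdot,s):=\phi_{\theta s}*e^{-u(\cdot,0)/\theta},\qquad h:=e^{u/\theta}\psi .
$$
Then $\partial_s\psi=\frac\theta2\Delta\psi$. With $v=Rx^0$, expanding the squares gives
$$
F^*=u(v,\gamma)+\tfrac R2|x^0|^2,\qquad E(c)=u(v+\gamma c,0)+\tfrac\gamma2|c|^2+\tfrac R2|x^0|^2 .
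$$
Since $\gamma^2t=\theta\gamma$, substitution in (5) yields

$$
Z_t(x^0)=h(Rx^0,\gamma). \tag{8}
$$

The Lipschitz bounds on $u$ show that $h$ is bounded, and that $h\to1$ uniformly as $s\downarrow0$. They also show that $e^{u/\theta}\nabla\psi$ and $e^{u/\theta}\nabla^2\psi$ are bounded when $s$ stays away from $0$.

**[Part II: a weight]** Let $K_s:=RS+(\gamma-s)X$. Fix $\delta>0$ and set
$$b(v,s):=\max\{0,\,1-\operatorname{dist}(v,K_s)/\delta\}.$$
This function is Lipschitz and has compact support.

For $y\in X$ and $0\le r\le\gamma-s$, convexity of $X$ gives $K_{s+r}+ry\subset K_s$. Thus $b(v-ry,s+r)\le b(v,s)$. Wherever $b$ is differentiable, it follows that $\partial_sb\le\langle\nabla b,y\rangle$ for all $y\in X$.

For $0<s<\gamma$, let $a(\cdot,s):=\phi_{\theta(\gamma-s)}*b(\cdot,s)\ge0$. For almost every $s$, all $v$ and all $y\in X$,
$$
\partial_sa+\tfrac\theta2\Delta a=\phi_{\theta(\gamma-s)}*\partial_sb\le\langle\nabla a,y\rangle .
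$$
By (7) we may take $y=-\nabla u(v,s)$. This gives

$$
\partial_sa+\tfrac\theta2\Delta a+\langle\nabla a,\nabla u\rangle\le0\quad\text{almost everywhere.} \tag{9}
$$

**[Part III: monotonicity]** Let $I(s):=\int ah^2\,dv$. The functions $a$, $\nabla a$, $\Delta a$ and $\partial_sa$ have Gaussian decay in $v$, locally uniformly for $s\in(0,\gamma)$. Together with the bounds of Part I, this makes $I$ locally Lipschitz. It also justifies differentiation under the integral and the integrations by parts below.

Write $\zeta:=e^{u/\theta}\nabla\psi=\nabla h-h\nabla u/\theta$. Using (7), for almost every $s$ we obtain

$$
\begin{aligned}
I'(s)&=\int\Big(h^2\partial_sa-\tfrac1\theta ah^2|\nabla u|^2+\theta ae^{2u/\theta}\psi\Delta\psi\Big)\\
&=\int\Big(h^2\partial_sa-\theta h\langle\nabla a,\zeta\rangle-\theta a\big|\zeta+\tfrac h\theta\nabla u\big|^2\Big)\\
&=\int h^2\Big(\partial_sa+\tfrac\theta2\Delta a+\langle\nabla a,\nabla u\rangle\Big)-\theta\int a|\nabla h|^2 .
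\end{aligned}
$$

By (9), $I$ is nonincreasing. As $s\downarrow0$, $I(s)\to\int b(\cdot,0)$. As $s\uparrow\gamma$, $a$ tends pointwise to $b(\cdot,\gamma)$, which equals $1$ on $RS$. Fatou's lemma gives
$$
\int_{RS}h(v,\gamma)^2\,dv\le\int b(v,0)\,dv .
$$
As $\delta\downarrow0$, the right side tends to $\operatorname{vol}(RS+\gamma X)$. Divide by $R^N$ and use (8). □

*Remark 3* The inequality is sharp. Take $f=0$ and $S=X$. For $x^0$ in the interior of $X$, $Z_t(x^0)\to(\rho/R)^{N/2}$ as $t\downarrow0$, while the right side equals $(\rho/R)^N\operatorname{vol}X$.

We measure accuracy by objective values. The next result shows that, on average, this also controls the distance to the proximal point.

**Proposition 4 (Distance to the proximal point)** *Let $x^0$ be uniform in a convex body $S$ that contains a ball of radius $s_0$. The set of $\varepsilon$-proximal points has expected diameter at most $\big(8N^3D\varepsilon/(Rs_0)\big)^{1/2}$.*

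*Proof.* The function $H:=-u(\cdot,\gamma)$ is convex and $D$-Lipschitz. Let $v=Rx^0$, let $e$ be a unit vector and let $r>0$. By (6), an $\varepsilon$-proximal point $y$ satisfies $H(v\pm re)\ge H(v)\pm r\langle y,e\rangle-\varepsilon$. The width in direction $e$ of the set of these points is therefore at most
$$
\big(H(v+re)+H(v-re)-2H(v)+2\varepsilon\big)/r .
$$
The second difference is nonnegative, and its integral along any line parallel to $e$ is at most $2Dr^2$. The projection of $RS$ along $e$ has measure at most half the surface area of $RS$, hence at most $N\operatorname{vol}(RS)/(2Rs_0)$. So the expected width is at most $NDr/(Rs_0)+2\varepsilon/r$. Minimize over $r$ and sum over the $N$ coordinate directions. □

## 4 Building the model by a random walk

We now explain how to choose the centers $c$ in (3). Fix the variances and temperatures

$$
t_j:=D^2(1+1/N)^{-j},\qquad\theta_j:=\gamma t_j,\qquad j=0,1,\dots \tag{10}
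$$

Let $w_0,\dots,w_J$ be positive integrable Borel functions on $\mathbb R^N$. The *walk* with these weights has as its states a root $\circ$ and the pairs $(j,c)$ with $0\le j\le J$ and $c\in\mathbb R^N$. It starts at the root, which counts as layer $-1$.

At each step, a fair coin selects one of the two adjacent layers. If that layer is outside $\{-1,\dots,J\}$, the state does not change. Otherwise the step is as follows.

- From $\circ$, draw $c'$ with density $\phi_{t_0}$ and propose $(0,c')$. Accept with probability $\min\{1,w_0(c')/\phi_{t_0}(c')\}$.
- From $(0,c)$ to layer $-1$, move to $\circ$ with probability $\min\{1,\phi_{t_0}(c)/w_0(c)\}$.
- From $(j,c)$ to a layer $j'\ge0$, draw $c'$ with density $\phi_{|t_j-t_{j'}|}(\cdot-c)$ and propose $(j',c')$. Accept with probability $\min\{1,w_{j'}(c')/w_j(c)\}$.

This walk may mix very slowly. Nevertheless, it has the following hitting time bound.

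**Proposition 5 (Hitting time)** *Let $|y|\le D$. Let $\tau_y$ be the first step at which the walk proposes a state $(j,c)$ such that*

$$
w_j(c)<\phi_{t_j}(c-y),\qquad\text{or}\qquad j=J\ \text{ and }\ |c-y|^2\le2Nt_J . \tag{11}
$$

*Then*
$$\mathbb E\,\tau_y\le30(J+1)\Big(J+2+\sum_{j=0}^J\int w_j\Big).$$

*Proof.* Consider a second walk, driven by the same random numbers, with weights $\bar w_j:=\max\{w_j,\phi_{t_j}(\cdot-y)\}$. The two walks agree until a proposal satisfies the first alternative in (11). Hence $\tau_y\le\tau_A$, where $\tau_A$ is the time at which the second walk enters
$$A:=\{(J,c):|c-y|^2\le2Nt_J\}.$$
It suffices to bound $\mathbb E\tau_A$.

The transition operator $P$ of the second walk is reversible for the measure $\pi$ that has mass $1$ at $\circ$ and density $\bar w_j$ on layer $j$. Its total mass satisfies $|\pi|\le J+2+\sum_j\int w_j$. For bounded functions, the Dirichlet form $\mathcal D(g,g'):=\int g\,(g'-Pg')\,d\pi$ is the symmetric bilinear form with

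$$
\mathcal D(g,g)=\int k_{-1}(c)\big(g(\circ)-g(0,c)\big)^2dc+\sum_{j=0}^{J-1}\iint k_j(c,c')\big(g(j,c)-g(j+1,c')\big)^2dc\,dc' ,
$$

where
$$
k_{-1}=\tfrac12\min\{\phi_{t_0},\bar w_0\},\qquad k_j(c,c')=\tfrac12\min\{\bar w_j(c),\bar w_{j+1}(c')\}\,\phi_{t_j-t_{j+1}}(c-c').
$$

**[Part I: an upper bound on the energy]** Fix an integer $L$. Let $g_L(z)$ be the expectation of $\min\{\tau_A,L\}$ when the walk starts at the state $z$. Then $g_L=0$ on $A$. Outside $A$,
$$g_L-Pg_L\le g_{L+1}-Pg_L=1 .$$
Set $H:=g_L(\circ)$ and $g:=\min\{g_L,H\}$. Truncation preserves the weak sign of every increment and does not increase its size. Since $g$ vanishes on $A$,

$$
\mathcal D(g,g)\le\mathcal D(g,g_L)\le\int g\,d\pi\le H|\pi| . \tag{12}
$$

**[Part II: a lower bound on the energy]** Let $W$ be a standard Brownian motion in $\mathbb R^N$ and put $C_j:=y+W(t_j)$. The density of $C_0$ is $p_{-1}:=\phi_{t_0}(\cdot-y)$. The density of $(C_j,C_{j+1})$ is
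$$p_j(c,c'):=\phi_{t_{j+1}}(c'-y)\,\phi_{t_j-t_{j+1}}(c-c').$$
By Markov's inequality, $(J,C_J)\in A$ with probability at least $1/2$. We telescope along the path $\circ,(0,C_0),\dots,(J,C_J)$ and apply the Cauchy–Schwarz inequality:

$$
\frac H2\le g(\circ)-\mathbb E\,g(J,C_J)\le\mathcal D(g,g)^{1/2}\Big(\sum_{j=-1}^{J-1}\int\frac{p_j^2}{k_j}\Big)^{1/2}. \tag{13}
$$

To estimate the sum we use two Gaussian identities, where $0<t'<t$:
$$
\int\frac{\phi_t(c-y)^2}{\phi_t(c)}\,dc=e^{|y|^2/t},\qquad\iint\frac{\phi_{t'}(c')^2\,\phi_{t-t'}(c-c')}{\phi_t(c)}\,dc\,dc'=\Big(\frac t{t'}\Big)^N .
$$
For the second, integration in $c'$ turns the numerator into $(4\pi t')^{-N/2}\phi_{t-t'/2}(c)$, and $\int\phi_{t-t'/2}/\phi_t=t^N(4\pi/t')^{N/2}$.

The reciprocal of a minimum is at most the sum of the reciprocals, and $\bar w_j\ge\phi_{t_j}(\cdot-y)$. Hence
$$
\int\frac{p_{-1}^2}{k_{-1}}\le2\big(1+e^{|y|^2/D^2}\big),\qquad\int\frac{p_j^2}{k_j}\le2\big(1+(1+1/N)^N\big)\quad(j\ge0).
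$$
Each of these $J+1$ terms is at most $2(1+e)<7.5$. Combining (12) and (13) gives $H^2\le30(J+1)H|\pi|$. Letting $L\to\infty$ completes the proof. □

For a real number $\ell$, called the *level*, we denote by $\mathrm{Walk}(\ell,J)$ the walk with weights

$$
w_j(c):=(2\pi t_j)^{-N/2}\times\begin{cases}\exp\big(-(\tilde E(c)-\ell)/\theta_j\big)&\text{if }c\text{ is near},\\[2pt]\exp\big(-(|c|-D)^2/(2t_j)\big)&\text{if }c\text{ is far}.\end{cases} \tag{14}
$$

Each step solves at most one subproblem (3), the one for the proposed point $c$. We then say that $c$ has been *evaluated*.

**Corollary 6** *Let $J\le n$ and $\ell\le F^*+4\theta_J$, and put*

$$
M(x^0):=\frac1{n+1}\sum_{j=0}^nZ_{t_j}(x^0),\qquad T^*:=3500(n+1)^2M(x^0). \tag{15}
$$

*Fix $y\in X$. With probability at least $1/2$, within $T^*$ steps $\mathrm{Walk}(\ell,J)$ evaluates a point $c$ such that either*

$$
\tilde E(c)>\ell+\tfrac\gamma2|c-y|^2, \tag{16a}
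$$

*or*

$$
\tilde E(c)\le\ell+N\theta_J . \tag{16b}
$$

*Proof.* Since $\tilde E\ge E$ and $\ell-F^*\le4\theta_j$ for $j\le J$, the near points contribute at most $e^4Z_{t_j}$ to $\int w_j$. For far points,
$$\frac{(|c|-D)^2}{2t_j}\ge\frac{|c|^2}{8t_j}\ge\frac{|c|^2}{16t_j}+\frac{25N}{16},$$
so they contribute at most $8^{N/2}e^{-25N/16}\le1$. As $M\ge1$, Proposition 5 gives
$$\mathbb E\tau_y\le30(3+e^4)(n+1)^2M\le T^*/2 .$$
Thus $\tau_y\le T^*$ with probability at least $1/2$.

A far point satisfies neither alternative in (11), because $|c-y|\ge|c|-D>\sqrt{2N}D$. So the point proposed at time $\tau_y$ is evaluated. For a near point, the first alternative in (11) is exactly (16a). If it fails, the second alternative holds, and $\tilde E(c)\le\ell+\frac\gamma2|c-y|^2\le\ell+N\theta_J$. □

The algorithm uses both outcomes. Outcome (16b) supplies a point with a low objective value. Outcome (16a) supplies a lower bound on $F(y)$.

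## 5 Algorithmic implementation

### 5.1 A stopping criterion

The points evaluated so far define the model

$$
\check F(y):=\max_{c\text{ evaluated}}\Big\{\tilde E(c)-\xi-\tfrac\gamma2|y-c|^2\Big\}. \tag{17}
$$

By (4), $\check F\le F$ on $X$. The function $\check F+\frac\gamma2|\cdot-x^0|^2$ is convex and piecewise affine, and it lies below $f+\frac\rho2|\cdot-x^0|^2$ on $X$. So (17) corresponds to the splitting $R=\eta+\mu$ of [15], with $\eta=\rho$ and a *negative* model prox-parameter $\mu=-\gamma$.

If a point $\hat x\in X$ satisfies

$$
F(\hat x)-\min_X\check F\le\varepsilon, \tag{18}
$$

then it is an $\varepsilon$-proximal point. The next lemma shows that when this test fails, the model is low on a set of definite volume. Put
$$\lambda:=\varepsilon/(2\Omega+6\gamma D^2)\in(0,1).$$

**Lemma 7** *Let $U\ge F^*$. If $\min_X\check F<U-\varepsilon$, then*
$$\operatorname{vol}\{y\in X:\check F(y)\le U-\varepsilon/2\}\ge\lambda^N\operatorname{vol}X .$$

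*Proof.* Take $y\in X$ with $\check F(y)<U-\varepsilon$. Every $y'\in X$ satisfies $\check F(y')\le F(y')\le U+\Omega$. Since $\check F+\frac\gamma2|\cdot|^2$ is convex and $\varepsilon\le\gamma D^2$,
$$
\check F\big((1-\lambda)y+\lambda y'\big)\le(1-\lambda)(U-\varepsilon)+\lambda(U+\Omega)+2\lambda\gamma D^2\le U-\varepsilon/2 .
$$
The set in the statement therefore contains $(1-\lambda)y+\lambda X$. □

### 5.2 The algorithm

**Algorithm 1 (GlobalProx)** The prox-center $x^0$, the prox-parameter $R$, the tolerance $\varepsilon$ and the data of Subsection 2.1 are given. At all times, $\hat x$ denotes the point with the least value of $F$ among the points $y(c)$ computed so far.

**Step 0 (Initialization)** Let $n$ be the least integer such that $(4N+5)\theta_n\le\varepsilon/2$. Set
$$\xi:=\theta_n,\qquad m:=\big\lceil\log_2\big(4(n+\lambda^{-N})\big)\big\rceil,\qquad T:=2 .$$
Evaluate $c=0$.

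**Step 1 (Search)** For $J=0,\dots,n-1$ in turn, set $\ell:=F(\hat x)-(3N-1)\theta_J$. With $\ell$ fixed, run $m$ independent copies of $\mathrm{Walk}(\ell,J)$ for $T$ steps each.

**Step 2 (Certification)** Set $\ell:=F(\hat x)-(4N+4)\theta_n$. With $\ell$ fixed, run $m$ independent copies of $\mathrm{Walk}(\ell,n)$ for $T$ steps each.

**Step 3 (Stopping criterion)** If (18) holds, stop and return $\hat x$. Otherwise double $T$ and loop to Step 1.

Minimality of $n$ gives $\xi\ge\varepsilon/(20N)$, so Lemma 1 applies. Both $n$ and $m$ are $O(N\Lambda)$. The algorithm does not need to know the distribution of $x^0$.

**Theorem 8 (Cost of a proximal point)** *Under the assumptions of Subsection 2.1, the following hold.*

*(i) For every prox-center $x^0$, Algorithm 1 stops almost surely and returns an $\varepsilon$-proximal point. The expected number of walk steps is at most $21000\,m(n+1)^3M(x^0)$.*

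*(ii) Let $x^0$ be uniform in a compact set $S$ of positive volume, and let $Q$ be given by (1). Then the expected number of black box calls is $O(N^6\Lambda^5Q)$. For $S=X$ it is*
$$O\big(N^6\Lambda^5(\rho/R)^{N/2}\big).$$

*Proof.* Call one pass through Steps 1–3 a *round*. We first show that a round with $T\ge T^*$ stops with probability at least $3/4$, whatever happened before it.

**[Part I: search]** Write $G:=F(\hat x)-F^*$, and let $p$ minimize $F$ on $X$. The gap $G$ never increases. After Step 0, inequality (4) with $c=0$ and $y=p$ gives $G\le\theta_0/2+\xi\le3(N+1)\theta_0$.

Suppose that $G\le3(N+1)\theta_J$ when stage $J$ of Step 1 begins. We claim that, with probability at least $1-2^{-m}$, the stage ends with
$$G\le3N\theta_J=3(N+1)\theta_{J+1}.$$
We may assume that $G>3N\theta_J$ at the start of the stage. Then
$$F^*+\theta_J<\ell\le F^*+4\theta_J ,$$
so Corollary 6 applies, and we take $y=p$. Outcome (16a) is impossible, by (4) and $\xi\le\theta_J$. Outcome (16b) gives
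$$F(y(c))\le\ell+N\theta_J\le F^*+(N+4)\theta_J\le F^*+3N\theta_J ,$$
because $N\ge2$. Each of the $m$ walks achieves this with probability at least $1/2$, which proves the claim.

By induction, Step 1 ends with $G\le3(N+1)\theta_n$, except with probability at most $n2^{-m}$.

**[Part II: certification]** Suppose that Step 1 ends in this way. Let $U$ be the value of $F(\hat x)$ when Step 2 begins. The level in Step 2 satisfies $\ell+N\theta_n<F^*$. Hence Corollary 6 applies, and outcome (16b) is impossible.

Fix $y\in X$. With probability at least $1-2^{-m}$, one of the walks produces outcome (16a). In that case
$$\check F(y)>\ell-\xi=U-(4N+5)\theta_n\ge U-\varepsilon/2 .$$
By Fubini's theorem, at the end of Step 2 the set $\{y\in X:\check F(y)\le U-\varepsilon/2\}$ has expected volume at most $2^{-m}\operatorname{vol}X$.

If (18) fails, then $\min_X\check F<F(\hat x)-\varepsilon\le U-\varepsilon$. By Lemma 7 and Markov's inequality, this has probability at most $2^{-m}\lambda^{-N}$. The round therefore fails to stop with probability at most $(n+\lambda^{-N})2^{-m}\le1/4$.

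**[Part III: counting]** Round $k$ makes $(n+1)m2^k$ walk steps. Let $k^*$ be the least integer with $2^{k^*}\ge T^*$. Round $k^*+i$ is reached with probability at most $4^{-i}$. So the expected number of steps is at most
$$
(n+1)m\Big(\sum_{k=1}^{k^*}2^k+\sum_{i\ge1}2^{k^*+i}4^{-i}\Big)\le3(n+1)m2^{k^*}\le6(n+1)mT^* .
$$
Together with (15) and (18), this proves (i).

The variances $t_0,\dots,t_n$ do not depend on $x^0$. By Theorem 2 and the Cauchy–Schwarz inequality, each $Z_{t_j}$ has mean at most $Q$ over $S$, and hence so does $M$. Step 0 and each walk step use $O(N^2\Lambda)$ calls, and $m(n+1)^3=O(N^4\Lambda^4)$. This proves (ii). For $S=X$, convexity gives $X+(\gamma/R)X=(\rho/R)X$. □

The test (18) needs no black box calls, but it is a nonconvex problem whose arithmetic cost we do not bound. If a small probability of error is acceptable, the test can be dropped. In the next statement, real arithmetic, elementary functions, and Gaussian or uniform draws have unit cost.

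**Corollary 9 (Running time)** *In the setting of Theorem 8(ii), let $0<\delta<1$. Omit the test (18), and interrupt the algorithm after $\lceil21000\,m(n+1)^3Q/\delta\rceil$ walk steps. Then $\hat x$ is an $\varepsilon$-proximal point with probability at least $1-\delta$, over $x^0$ and the random draws. This version uses $O(N^6\Lambda^5Q/\delta)$ black box and separation calls, $O(N^8\Lambda^5Q/\delta)$ operations, and storage for $O(N^2)$ numbers.*

*Proof.* By Markov's inequality, the original algorithm would have stopped by that time with probability at least $1-\delta$. Further steps can only improve $\hat x$. Without the test, the model need not be stored, and the costs follow from Lemma 1. □

*Example 10 (Unconstrained problems and linear perturbations)* Suppose that $f$ is $K$-Lipschitz and $f+\frac\rho2|\cdot|^2$ is convex on all of $\mathbb R^N$. Let $S=B_s(0)$. An unconstrained proximal point $p$ satisfies $R(x^0-p)\in\partial f(p)$, so it lies in $X=B_{s+K/R}(0)$. Theorem 8 applies with
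$$Q=\Big(\frac\rho R+\frac{(\rho-R)K}{R^2s}\Big)^{N/2}.$$

Suppose instead that $g+\frac\gamma2|\cdot|^2$ is convex near $X$, and that we wish to minimize $g-\langle v,\cdot\rangle$ globally on $X$, with $v$ uniform in a convex body $V$. This is the case $R=1$, $f=g-\frac12|\cdot|^2$, $x^0=v$. Here $Q^2=\operatorname{vol}(V+\gamma X)/\operatorname{vol}V$.

The method of [15] estimates the convexification parameter as it runs. We can also dispense with knowing $\rho$, at the price of losing the certificate.

**Corollary 11 (Lower-$\mathcal C^2$ functions with unknown constants)** *There is a randomized algorithm, given only $x^0$, $R$ and the black box, with the following property. Let $f$ be lower-$\mathcal C^2$ on $\mathbb R^N$ and prox-bounded with threshold $r_{pb}$, and let $R>r_{pb}$. For almost every $x^0$, the set $p_Rf(x^0)$ is a single point $p$. Moreover, almost surely, the best point $\hat x_k$ found in $k$ calls satisfies $|\hat x_k-p|\le\exp(-k^{1/7})$ for all large $k$.*

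*Proof.* To each pair $(j,l)$ of positive integers attach a process. It runs Algorithm 1 with $X=B_j(0)$, $\rho=R+l$ and $\Omega=l$, successively for $\varepsilon=2^{-i}$, $i=1,2,\dots$. Even when these data are invalid, the process is well defined and almost surely keeps making calls. Interleave the processes so that each receives a fixed positive fraction of the calls.

Let $x^0$ be uniform in a ball $S$. By Subsection 2.1, some pair $(j,l)$ is valid for all centers in $S$, with $X$ containing every point within $1$ of the unconstrained optimal value. Let $\nu_i$ be the number of calls in run $i$ of that process. By Theorem 8, $\mathbb E\nu_i\le Ci^5$ for some $C$ independent of $i$. Hence $\sum_i\nu_i\,i^{-13/2}<\infty$ almost surely. So for large $k$, after $k$ calls in total, the process has completed at least $c'k^{2/13}$ runs, for some random $c'>0$.

By Proposition 4 and the Borel–Cantelli lemma, for almost every $x^0\in S$ the set of $2^{-i}$-proximal points has diameter at most $2^{-i/4}$ for all large $i$. This gives uniqueness of $p$. Since $2/13>1/7$, it also gives the rate. Finally, countably many balls cover $\mathbb R^N$. □

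## 6 Lower bounds

In this section $S=\bar x+\alpha X$ with $\alpha>0$. We write
$$\sigma:=R\alpha,\qquad\kappa:=1+\gamma/\sigma,\qquad\text{so that }Q=\kappa^{N/2}.$$

### 6.1 Test functions

The test functions are quadratics with small wells. A well can be detected only within distance $r$ of its center, but it attracts the proximal point from distance $\sqrt\kappa\,r$.

Let $r>0$ and let $Y\subset X$ be finite. Let $G_Y$ be the largest convex function on $\mathbb R^N$ such that

$$
G_Y\le\tfrac{\sigma\kappa}2|\cdot|^2\quad\text{and}\quad G_Y(y)\le\tfrac{\sigma\kappa}2\big(|y|^2-r^2\big)\ \text{ for all }y\in Y. \tag{19}
$$

Define
$$f_Y:=G_Y-\tfrac\rho2|\cdot|^2+R\langle\bar x,\cdot\rangle,\qquad e_Y:=\tfrac{\sigma\kappa}2|\cdot|^2-G_Y .$$

**Lemma 12** *The function $f_Y+\frac\rho2|\cdot|^2$ is finite and convex on $\mathbb R^N$, and the following hold.*

*(i) $0\le e_Y\le\sigma\kappa r^2/2$, and the upper bound is attained at each point of $Y$.*

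*(ii) $e_Y(x)=0$ whenever $\operatorname{dist}(x,Y)\ge r$.*

*(iii) For the prox-center $x^0=\bar x+\alpha z$, the proximal objective of $f_Y$ equals $\frac\sigma2|\cdot-z|^2-e_Y$ up to an additive constant.*

*Proof.* The convex function $\frac{\sigma\kappa}2(|\cdot|^2-r^2)$ satisfies (19), so it lies below $G_Y$. This gives finiteness and (i). If $\operatorname{dist}(x,Y)\ge r$, the affine function $\frac{\sigma\kappa}2(|\cdot|^2-|\cdot-x|^2)$ satisfies (19). Evaluating it at $x$ gives (ii). Item (iii) follows by expanding the squares, since $\sigma\kappa-\rho+R=\sigma$. □

### 6.2 Optimality of the factor $Q$

**Theorem 13 (Lower bound)** *Let $x^0$ be uniform in $S=\bar x+\alpha X$, and let*
$$0<\varepsilon<\frac{R\alpha d^2}{200N^3}.$$
*Consider the functions $f$ such that $f+\frac\rho2|\cdot|^2$ is convex on $\mathbb R^N$ and the bound $\Omega=3R\alpha D^2$ is valid for all centers in $S$. Probabilities and expectations are over $x^0$ and the random draws of the algorithm.*

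*(i) Suppose that an algorithm makes at most $T$ calls and, for each such $f$, returns an $\varepsilon$-proximal point with probability at least $1/2$. Then $T\ge Q/18-1$.*

*(ii) Suppose that, for each such $f$, an algorithm almost surely returns an $\varepsilon$-proximal point and makes at most $T$ calls in expectation. Then $T\ge Q/36-1/2$.*

*Proof.* Put $r_1:=d/(10N)$, and define $r$ by $\kappa r^2(1-1/N)=r_1^2$. Write $x^0=\bar x+\alpha z$, so that $z$ is uniform in $X$. By Lemma 12, the proximal objective of every $f_Y$ varies on $X$ by at most $2\sigma D^2+\sigma r_1^2\le\Omega$. So all the functions $f_Y$ belong to the class.

Choose $Y$ as a Poisson process in $X$ with intensity $3/\operatorname{vol}B_{r_1}(0)$, independent of $z$ and of the algorithm. Normalize the objective as $F=\frac\sigma2|\cdot-z|^2-e_Y$.

We first show that a well is usually optimal. The ball $B_{r_1}(z)$ lies in $X$ when $z\in(1-\frac1{10N})X$, which has probability at least $0.9$. In that case the ball contains no point of $Y$ with probability $e^{-3}<0.05$. So, with probability at least $0.85$, some $y\in Y$ satisfies $|y-z|\le r_1$, and then

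$$
F^*\le\tfrac\sigma2\big(r_1^2-\kappa r^2\big)=-\frac{\sigma r_1^2}{2(N-1)}<-\varepsilon . \tag{20}
$$

Now run the algorithm on $f_\emptyset$, with the same prox-center and the same random draws. Its queries and its output form at most $T+1$ points that are independent of $Y$. The probability that one of them is within distance $r$ of $Y$ is at most
$$
3(T+1)(r/r_1)^N=3(T+1)(1-1/N)^{-N/2}\kappa^{-N/2}\le6(T+1)/Q .
$$
If none is, then $f_Y$ and $f_\emptyset$ agree in a neighborhood of each query, by Lemma 12(ii). The run on $f_Y$ is then identical, and its output has $F\ge0$. When (20) holds, this output is not an $\varepsilon$-proximal point.

Averaging the success probability over $Y$ therefore gives
$$\tfrac12\le0.15+6(T+1)/Q ,$$
which implies (i). For (ii), interrupt the algorithm before it exceeds $2T$ calls, use Markov's inequality, and apply (i). □

*Remark 14 (The polynomial regime)* For homothetic $S$ and $X$ and small $\varepsilon$, Theorems 8 and 13 determine the average cost up to the factor $O(N^6\Lambda^5)$. Take $S=X$, take $\varepsilon$ and $\Omega$ as in Theorem 13, and suppose that $\Lambda$ is polynomially bounded in $N$. Then polynomially many expected calls suffice if and only if $\rho/R=1+O(\log N/N)$. The proof of Theorem 13 uses only that the black box is local, so higher derivatives of $f$ would not help. We do not claim that $Q$ is optimal for every pair $(S,X)$.

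*Remark 15 (The average cannot be removed)* Fix the prox-center $x^0=\bar x$. Use the construction (19) with $\sigma\kappa$ replaced by $\gamma$, and with $Y$ a single point uniform in $X$. The proximal objective is then constant outside one well of radius $r$ and depth $\gamma r^2/2$. For $r=2\sqrt{\varepsilon/\gamma}$, the argument above gives
$$T+1\ge\frac{\operatorname{vol}X}{2\operatorname{vol}B_r(0)} .$$
This is the classical lower bound of order $\varepsilon^{-N/2}$; compare [22]. Hence, for $R<\rho$, no bound polylogarithmic in $1/\varepsilon$ holds uniformly over functions and prox-centers.
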